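# Out of Step: Freezing Layers Improves the Convergence Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Drop-Muon was proposed on the hypothesis that updating all layers at every step is suboptimal. Its supporting theory compares upper bounds of the same order in the accuracy $\varepsilon$. We prove a separation in the exponent. We consider losses that are $(L^0,L^1)$-smooth in each layer separately, with $L^0$ small and no assumption on how layers interact. Drop-Muon with one active layer finds an $\varepsilon$-stationary point in $O(\varepsilon^{-1})$ steps. Every *lockstep* optimizer, one that moves two layers identically as long as their gradients have been identical, needs $\Omega(\varepsilon^{-7/4})$ gradient evaluations. This class contains Muon, Gluon, Adam, Shampoo and L-BFGS with arbitrary shared schedules, momentum and line searches. With stochastic gradients, the two exponents become $3$ and $7/2$. For Euclidean layer norms we match the lockstep lower bounds up to logarithms, including their dependence on depth. The main tool is an untying theorem: every nonnegative function with Lipschitz gradient and Hessian is, up to an additive constant, the weight-tied restriction of a positive three-layer function that is $(0,L^1)$-smooth in each layer.

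## 1 Introduction

Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) train a network $X=[X_1,\dots,X_b]$ by calling a linear minimization oracle (LMO) in every layer:
$$X_i^{k+1}=X_i^k+t_i^k\,\mathrm{LMO}(M_i^k),\qquad i=1,\dots,b. \tag{1}$$
Here $M_i^k$ is a gradient or a momentum term. Gruntkowska et al. (2025) asked whether all $b$ layers should move at once, and introduced Drop-Muon, which updates a random subset. They showed that their bound on its cost is usually not minimized by the full set.

A comparison of upper bounds leaves the question open, since a sharper analysis or a better full-network optimizer might remove the advantage. That advantage is also a bounded factor as $\varepsilon\to0$. We ask for more:

> *Can freezing layers achieve a convergence rate that no tuning or acceleration of a full-network optimizer can reach?*

We show that it can, and we determine the size of the gap. The separation occurs under $(L^0,L^1)$-smoothness with $L^0\approx0$, the regime that Riabinin et al. (2025) report along training trajectories. There they prove an $O(1/\varepsilon)$ rate for Gluon. As Smirnova and Kravatskiy (2026) observe, the assumption behind that proof forces the loss to be a sum of functions of single layers. Once layers may interact, we find that Drop-Muon keeps the fast rate and lockstep optimizers lose it.

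### 1.1 Background

We minimize a continuously differentiable $f:\mathcal V^b\to\mathbb R$ from the starting point $X^0=0$. The layer space $\mathcal V$ is a finite-dimensional inner product space with Euclidean norm $\|\cdot\|_2$. It also carries a norm $\|\cdot\|$, such as the spectral norm, with dual $\|\cdot\|_\star$. We write $\nabla_if$ for the gradient in layer $i$ and $\mathrm{LMO}(M)\in\arg\min_{\|Z\|\le1}\langle M,Z\rangle$.

An *oracle call* at $X$ returns $f(X)$ and $\nabla f(X)$. In Section 4.2 the gradient is replaced by a stochastic estimate. A method *solves* a class of problems in $N$ calls if, on every instance, it makes at most $N$ calls and with probability at least $2/3$ outputs an *$\varepsilon$-stationary point*, meaning that
$$\sum_{i=1}^b\|\nabla_if(X)\|_\star\le\varepsilon .$$
The letters $c,C$ denote positive numerical constants that may change from line to line.

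## 2 The Algorithms

On one side is Drop-Muon with serial sampling and no momentum.

> **Algorithm 1** (serial Drop-Muon). **Input:** radius $t$, batch size $B$, horizon $K$.
> 1. For $k=0,\dots,K-1$:
>    - Draw a layer $i$ uniformly at random, and let $M$ be the average of $B$ estimates of $\nabla_if(X^k)$.
>    - Set $X_i^{k+1}=X_i^k+t\,\mathrm{LMO}(M)$ and keep the other layers fixed.
> 2. Output a uniformly random element of $X^0,\dots,X^{K-1}$.

On the other side we need a definition of full-network training. Some restriction is unavoidable, because an arbitrary method can imitate freezing with very small steps.

**Definition 2.1.** A possibly randomized method is *lockstep* if the following holds for all layers $i,j$. Whenever all gradients returned so far have had equal components $i$ and $j$, the next query, or the output, satisfies $X_i=X_j$.

Any method that applies one deterministic rule to all layers is lockstep. The rule may use function values, global statistics, shared randomness and unlimited memory. Examples are (1) with shared schedules, Gluon with its gradient-dependent radii, Adam and Shampoo. Any method whose queries are linear combinations of past full gradients is also lockstep, which covers accelerated gradient methods and L-BFGS.

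## 3 Cost Model

In the model of Gruntkowska et al. (2025), updating a set $S$ of layers costs
$$c_{\rm ov}+\sum_{i\ge\min S}c_i+\sum_{i\in S}c_i^\sharp .$$
The three terms account for overhead, propagation and LMO evaluations, and the total is largest for the full network. We count oracle calls instead, so Algorithm 1 is charged a full pass although it uses one layer's gradient. Our separation therefore holds for every choice of the cost parameters and does not use cached activations. All bounds are expressed through
$$\kappa:=\frac{bL^1\Delta}{\varepsilon},\qquad \nu:=\frac{\sigma^2}{\varepsilon^2},$$
where $\Delta$ is the initial gap and $\sigma$ is the noise level.

Our **contributions** are the following.

1. **A polynomial separation.** Drop-Muon needs $O(\kappa)$ calls and every lockstep method needs $\Omega(\kappa^{7/4})$. This holds for every layer norm in sufficiently high dimension (Theorems 4.1 and 4.2).
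2. **An untying theorem.** Smoothness within layers, even with $L^0=0$, allows the weight-tied loss to be any lower-bounded function with Lipschitz gradient and Hessian (Theorem 4.3).
3. **Tight exponents, with and without noise.** We give a lockstep method that matches the lower bounds up to logarithms for Euclidean layer norms (Theorems 4.2 and 4.5).
4. **The exponent of Muon with constant radii.** Without momentum it needs $\widetilde\Theta(\kappa^2)$ steps, even if every layer has its own tuned radius (Theorem 4.4).

| Method (Euclidean layer norms) | Exact gradients | Stochastic gradients |
|---|---|---|
| Serial Drop-Muon | $O(\kappa)$ | $O(\kappa+\kappa\nu)$ |
| Best lockstep method | $\widetilde\Theta(\kappa^{7/4})$ | $\widetilde\Theta(\kappa^{7/4}+\kappa^{3/2}\nu)$ |
| Muon, best constant radii, no momentum | $\widetilde\Theta(\kappa^2)$ | not treated |

## 4 Serial versus Lockstep Training

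**Assumption 4.1.** $f(0)-\inf f\le\Delta$.

**Assumption 4.2** (single-layer $(L^0,L^1)$-smoothness). For every $X$, every $i$, and every $\Gamma$ supported on layer $i$ with $\|\Gamma_i\|\le1/L^1$,
$$\|\nabla_if(X+\Gamma)-\nabla_if(X)\|_\star\le\big(L^0+L^1\|\nabla_if(X)\|_\star\big)\|\Gamma_i\|.$$

This is the usual local form of $(L^0,L^1)$-smoothness (J. Zhang et al., 2020; B. Zhang et al., 2020), imposed on one layer while the others are held fixed. It is a local version of Assumption 4.4 of Gruntkowska et al. (2025) for a single active layer. It places no explicit bound on how $\nabla_if$ responds to other layers.

Throughout, with $c_0$ a small numerical constant, we assume
$$b\ge3,\qquad 0\le L^0\le L^1\varepsilon/b,\qquad \varepsilon\le c_0L^1\Delta. \tag{2}$$
We write $\mathcal F$ for the class of functions satisfying Assumptions 4.1 and 4.2. All proofs are in the Appendix.

### 4.1 Iteration Complexity – Deterministic Gradient Setting

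The first result is a constant-radius variant of the arbitrary-sampling guarantee of Gruntkowska et al. (2025, Appendix D).

**Theorem 4.1.** For any layer norm, Algorithm 1 with $t=1/(5L^1)$, $B=1$ and $K=\lceil50\kappa\rceil$ solves $\mathcal F$.

Our main theorem shows that lockstep methods cannot approach this rate.

**Theorem 4.2.**

1. Let the layer norm be arbitrary, and let $\dim\mathcal V$ be sufficiently large in terms of $\kappa$. Every lockstep method that solves $\mathcal F$ needs at least $c\,\kappa^{7/4}$ calls. This holds even for $L^0=0$.
2. For the Euclidean layer norm, in any dimension, some lockstep method solves $\mathcal F$ in $C\kappa^{7/4}\log^2\kappa$ calls.

Freezing thus saves a factor of order $(bL^1\Delta/\varepsilon)^{3/4}$, which grows with both depth and accuracy. The lower bound rests on the following theorem.

**Theorem 4.3** (untying). There is a numerical constant $C_\star\ge1$ with the following property. Let $g:\mathbb R^d\to[0,\infty)$ have $1$-Lipschitz gradient and $1$-Lipschitz Hessian. Then there is a $C^1$ function $\Psi:(\mathbb R^{2d})^3\to(0,\infty)$ that satisfies Assumption 4.2 in the Euclidean norm with $(L^0,L^1)=(0,C_\star)$, and such that for all $Z=(x,z)\in\mathbb R^d\times\mathbb R^d$,
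$$\Psi(Z,Z,Z)=1+g(x),\qquad \nabla_i\Psi(Z,Z,Z)=\tfrac13(\nabla g(x),0),\quad i=1,2,3 .$$

A lockstep method run on $\Psi$ never leaves the diagonal, so it must find a stationary point of $g$. Near such a point, $\Psi$ is almost flat in each single layer, and the curvature of $g$ comes from the interaction between layers.

To construct $\Psi$, we glue three approximations of $g$, each affine in one layer. Gluing creates curvature in layer 1, but only where layers 2 and 3 disagree. We then add the symplectic area of the triangle formed by the three layers. This term is affine in each layer and vanishes to second order on the diagonal. Its gradient in layer 1 has norm equal to the distance between layers 2 and 3, so it supplies a large gradient exactly where Assumption 4.2 needs one.

For the plain Muon update the gap is larger, and no symmetry between layers is needed.

**Theorem 4.4.** Consider (1) with $M_i^k=\nabla_if(X^k)$ and constant radii $t_i^k=t_i$, in any layer norm and any dimension.

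1. For every $t_1,\dots,t_b>0$ there is $f\in\mathcal F$, with $L^0=0$, on which none of the first $c\,\kappa^2$ iterates is $\varepsilon$-stationary.
2. With $t_i=c/(bL^1\kappa\log\kappa)$, for every $f\in\mathcal F$, one of the first $C\kappa^2\log\kappa$ iterates is $\varepsilon$-stationary.

In particular, the proof shows that the radius used in Theorem 4.1 can make Muon cycle forever. The cycle persists for an open set of starting points.

**Remark (scope of the lower bound).**

- *Hybrid optimizers.* The hard function may ignore any of the layers. If only $b'\ge3$ layers are in lockstep, for instance the matrices of one type across transformer blocks, the bound holds with $b'$ in place of $b$.
- *Per-layer learning rates.* Suppose (1) uses shared momentum and radii $t_i^k=\eta_it^k$ with $\eta_i\in[1,\varrho]$. On $f(X_1/\eta_1,\dots,X_b/\eta_b)$, the variables $X_i/\eta_i$ follow a lockstep method for $f$, because the LMO is scale invariant. This gives the bound $c(\kappa/\varrho)^{7/4}$ when $\varrho\varepsilon\le c_0L^1\Delta$.
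- *Larger $L^0$.* The lower bound holds for every $L^0\ge0$. Applying Theorem 4.1 with $\max\{L^1,bL^0/\varepsilon\}$ in place of $L^1$ shows that the separation persists while $L^0\ll\kappa^{3/4}L^1\varepsilon/b$.

### 4.2 Iteration Complexity – Stochastic Gradient Setting

**Assumption 4.3.** Each call draws a fresh sample $\xi$ and returns $f(X)$ together with an unbiased estimate $G(X;\xi)$ of $\nabla f(X)$. For every $i$, $\mathbb E\|G_i(X;\xi)-\nabla_if(X)\|_2^2\le\sigma^2/b^2$.

Exact function values are part of the oracle of Arjevani et al. (2023). They strengthen the lower bounds, and Algorithm 1 does not use them.

**Theorem 4.5.** Let the layer norm be Euclidean, and consider $\mathcal F$ under Assumption 4.3. In the lower bounds, let $\dim\mathcal V$ be sufficiently large in terms of $\kappa$ and $\nu$.

1. Algorithm 1, with $t$ and $K$ as in Theorem 4.1 and $B=\max\{1,\lceil400\nu\rceil\}$, solves the class in $C\kappa(1+\nu)$ calls.
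2. Every lockstep method needs $c(\kappa^{7/4}+\kappa^{3/2}\nu)$ calls, even for $L^0=0$.
3. Some lockstep method solves the class in $C(\kappa^{7/4}+\kappa^{3/2}\nu)\log^2\kappa$ calls.
4. If $L^0=L^1\varepsilon/b$, every method, lockstep or not, needs $c\,\kappa(1+\nu)$ calls.

For fixed $\sigma>0$, freezing improves the rate from $\varepsilon^{-7/2}$ to $\varepsilon^{-3}$. By part 4, Drop-Muon is optimal among all methods on the largest class allowed by (2).

## 5 Prior Work on Partial Updates

Szlendak et al. (2024) analyzed progressive training as randomized coordinate descent. Gruntkowska et al. (2025) added non-Euclidean updates and subset-dependent smoothness constants. Their Appendix B shows, with bilinear functions unbounded below, that single-layer constants do not control joint ones. That observation was our starting point. For convex functions under classical smoothness, the joint constant is at most the sum of the block constants (Nesterov, 2012). In minimax optimization, Lee et al. (2024) separate alternating from simultaneous gradient descent-ascent. We know of no earlier polynomial separation in $\varepsilon$ between block updates and a general class of simultaneous methods for minimization.

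For one layer, the rate $O(L^0\Delta/\varepsilon^2+L^1\Delta/\varepsilon)$ appears in Vankov et al. (2025). Smirnova and Kravatskiy (2026) note that the descent lemma used for Gluon-type methods is not justified if smoothness is assumed one block at a time. Theorem 4.2 shows that no other proof can recover the $O(1/\varepsilon)$ rate. Optimality results for Muon (Hübler et al., 2026; J. Zhang and Lin, 2026) assume joint smoothness and do not conflict with ours.

We use several known tools. The hardness of Hessian-Lipschitz functions is due to Carmon et al. (2020), Arjevani et al. (2023), Zhou (2026) and H. Zhang et al. (2026). Our contribution is its transfer to a class on which Drop-Muon is polynomially faster. The proof of Theorem 4.3 uses polar forms (Ramshaw, 1989) and gluing in the manner of Whitney (1934). Lemma A.1 uses the classical doubling argument for finite differences (Marchaud, 1927). Algorithm 2 is an online-to-nonconvex conversion (Cutkosky et al., 2023) with an extragradient learner (Nemirovski, 2004), close to the method of Patitucci et al. (2025). We analyze it without assuming a Lipschitz gradient or Hessian.

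## 6 Limitations

Our hard instances are synthetic, and we do not claim that trained networks resemble them. Theorem 4.2 chooses the function after the starting point, as is usual in oracle complexity. It does not cover methods that randomize independently across layers, so it does not show that freezing is the only way to avoid the slow rate. The matching upper bounds are for Euclidean layer norms, and the lockstep complexity for $b=2$ remains open. The exponent $7/4$ relies on a recent preprint (Fact D.1). Using only the journal results in Fact D.2, the proof gives the separation $\kappa$ versus $\kappa^{3/2}$, and the noise terms are unchanged.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
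- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- A. Dvoretzky. Some results on convex bodies and Banach spaces. *Proc. Int. Symp. on Linear Spaces*, 1961.
- K. Gruntkowska, Y. Maziane, Z. Qu, P. Richtárik. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
- F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.
- J. Lee, H. Cho, C. Yun. Fundamental benefit of alternating updates in minimax optimization. *ICML*, 2024.
- A. Marchaud. Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.*, 1927.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities. *SIAM J. Optim.*, 2004.
- Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
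- F. Patitucci, R. Jiang, A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv:2510.03167, 2025.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
- L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design*, 1989.
- A. Riabinin, E. Shulgin, K. Gruntkowska, P. Richtárik. Gluon: Making Muon & Scion great again! arXiv:2505.13416, 2025.
- M. Smirnova, A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.
- R. Szlendak, E. Gasanov, P. Richtárik. Understanding progressive training through the framework of randomized coordinate descent. *AISTATS*, 2024.
- D. Vankov et al. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. *ICLR*, 2025.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. AMS*, 1934.
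- B. Zhang, J. Jin, C. Fang, L. Wang. Improved analysis of clipping algorithms for non-convex optimization. *NeurIPS*, 2020.
- H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020.
- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

# Appendix

We replace $f$ by $X\mapsto(f(X/L^1)-\inf f)/\Delta$ and put $\delta:=1/\kappa$ and $\ell:=\log\kappa$. Then $f\ge0$, $f(0)\le1$, and Assumption 4.2 holds with constants $(\delta,1)$. The noise variance in each layer is at most $\nu\delta^2$, and the goal becomes
$$\mathcal G(X):=\frac1b\sum_{i=1}^b\|\nabla_if(X)\|_\star\le\delta .$$
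By (2), $b\le\kappa$, and we may assume that $\kappa$ exceeds any fixed numerical constant.

## A More on Smoothness Assumptions

### A.1 Proof of Theorem 4.3

All norms in this proof are Euclidean or the induced operator norms. Assume first that $g$ is smooth, and put $h:=\log(1+g)$. Since $g\ge0$ has $1$-Lipschitz gradient, $\|\nabla g\|\le\sqrt{2g}\le1+g$. The chain rule gives
$$\|\nabla^mh\|\le6,\qquad m=1,2,3. \tag{3}$$
We construct a $C^2$ function $\Phi$ on $(\mathbb R^{2d})^3$ such that
$$\|\nabla\Phi\|+\|\nabla^2\Phi\|\le C,\qquad \|\nabla_i^2\Phi\|\le C\|\nabla_i\Phi\|\quad(i=1,2,3), \tag{4}$$
and such that $\Phi=h(x)$ and $\nabla_i\Phi=\frac13(\nabla h(x),0)$ on the diagonal. Here $\nabla_i^2$ is the Hessian in layer $i$.

**Step 1: coordinates.** Write $Z_i=(x_i,z_i)$. For each cyclic shift $(i,j,k)$ of $(1,2,3)$, let
$$Y_i=\tfrac12(Z_j+Z_k),\qquad U_i=Z_i-Y_i,\qquad V_i=Z_j-Z_k,$$
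and let $y_i,u_i,v_i$ be their $x$-components. Put
$$R^2=\sum_j\|V_j\|^2=2\|U_i\|^2+\tfrac32\|V_i\|^2,\qquad \rho^2=\sum_j\|v_j\|^2\le R^2 .$$
With $J(x,z):=(z,-x)$, define
$$Q=\langle Z_1,JZ_2\rangle+\langle Z_2,JZ_3\rangle+\langle Z_3,JZ_1\rangle .$$
Since $J$ is antisymmetric, $Q=\langle U_i,JV_i\rangle$ for each $i$.

**Step 2: damping at infinity.** Fix a smooth convex function $N$ with $N(R)=1$ for $R\le2$ and $N(R)=\frac12+\frac R6$ for $R\ge4$. Then $0\le N'\le\frac16$. The function $N-RN'$ is nonincreasing, so it is at least $\frac12$. Regarding $N=N(R)$ as a function of $(Z_1,Z_2,Z_3)$, we have
$$R\le 6N,\qquad\|\nabla^m(1/N)\|\le CN^{-1-m},\quad m=0,1,2. \tag{5}$$
Hence $u_i/N$ is bounded, and $u_i/N$ and $Q/N$ have bounded first and second derivatives.

Hold $Z_2,Z_3$ fixed and consider the map $S:Z_1\mapsto U_1/N$. Its Jacobian is the symmetric matrix
$$DS=\frac IN-\frac{2N'}{RN^2}U_1U_1^\top .$$
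With $\tau:=3\|V_1\|^2/(2R^2)\in[0,1]$, its least eigenvalue is
$$\frac{(1-\tau)(N-RN')+\tau N}{N^2}\ \ge\ \max\Big\{\frac1{2N^2},\frac\tau N\Big\}. \tag{6}$$
By (5), $\|D^2S\|\le C/N^2$. Therefore, for every fixed vector $W$,
$$\|\nabla_1^2\langle W,S\rangle\|\le C\|\nabla_1\langle W,S\rangle\|. \tag{7}$$

**Step 3: three approximations.** For cyclic $(i,j,k)$, define
$$P_i=P_i[h]:=\frac43h(y_i)-\frac16\big(h(x_j)+h(x_k)\big)+\frac{\langle\nabla h(y_i),u_i\rangle}{3N}.$$
By (3) and Step 2,
$$\|\nabla P_i\|+\|\nabla^2P_i\|\le C,\qquad |P_i-P_1|\le CR. \tag{8}$$

Now let $R\le2$, so that $N=1$. In this region $P_i$ is affine in $Z_i$. Moreover, $P_i[q]$ does not depend on $i$ when $q$ is a polynomial of degree at most two. Indeed, for $q(x)=q_0+\langle l,x\rangle+\mathsf B[x,x]$ with $\mathsf B$ symmetric, substitution gives
$$P_i[q]=q_0+\tfrac13\langle l,x_1+x_2+x_3\rangle+\tfrac13\big(\mathsf B[x_1,x_2]+\mathsf B[x_2,x_3]+\mathsf B[x_3,x_1]\big).$$
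Fix a point of this region and let $q$ be the second-order Taylor polynomial of $h$ at its coordinate $x_1$. Then $P_i-P_1=P_i[h-q]-P_1[h-q]$ on the region. At the fixed point, all $x_j$ and $y_j$ lie within distance $\rho$ of $x_1$, and $\|u_j\|\le\rho$. Within that distance, $\|\nabla^m(h-q)\|\le C\rho^{3-m}$ for $0\le m\le3$. Hence
$$\|\nabla^m(P_i-P_1)\|\le C\rho^{3-m},\qquad m=0,1,2,\quad R\le2. \tag{9}$$

**Step 4: gluing.** Fix a smooth function $\zeta$ equal to $1$ on $[0,\frac1{10}]$ and to $0$ on $[\frac15,\infty)$. For a nonzero triple $w=(w_1,w_2,w_3)$ with $w_1+w_2+w_3=0$, put
$$\zeta_i=\zeta(\|w_i\|/\|w\|),\qquad \theta_i(w)=\zeta_i+\tfrac13(1-\zeta_1-\zeta_2-\zeta_3).$$
At most one $\zeta_i$ is nonzero. Otherwise two of the ratios $\|w_i\|/\|w\|$ would be below $\frac15$ and the third below $\frac25$, although their squares sum to one. So the $\theta_i$ sum to one, and $(\theta_1,\theta_2,\theta_3)=(1,0,0)$ when $\|w_1\|\le\|w\|/10$. They are fixed smooth functions of the ratios $\|w_j\|^2/\|w\|^2$, so $\|\nabla^m\theta_i\|\le C\|w\|^{-m}$ for $m\le2$.

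Let $\chi=\chi(R)$ be a smooth cutoff equal to $1$ for $R\le1$ and to $0$ for $R\ge2$. With $v=(v_1,v_2,v_3)$ and $V=(V_1,V_2,V_3)$, define
$$F=\sum_{i=1}^3\big[\chi\,\theta_i(v)+(1-\chi)\,\theta_i(V)\big]P_i,\qquad \Phi=F+A\,\frac QN .$$
The numerical constant $A$ is chosen below. Where $\rho=0$, all $P_i$ equal $h(x_1)$, and we give $F$ this value. The construction is invariant under cyclic shifts, so it suffices to study layer 1. Write $F=P_1+E+E'$, where
$$E=\chi\sum_i\theta_i(v)(P_i-P_1),\qquad E'=(1-\chi)\sum_i\theta_i(V)(P_i-P_1).$$

By (9), $\|\nabla^mE\|\le C\rho^{3-m}$ for $m\le2$. Thus $E$ is $C^2$ across the subspace $\{\rho=0\}$, where it vanishes with its first two derivatives. Also, $E$ vanishes on the open sets $\{\|v_1\|<\rho/10\}$ and $\{R>2\}$. It follows that, everywhere,
$$\|\nabla E\|+\|\nabla^2E\|\le C_1\min\{\|v_1\|,1\}. \tag{10}$$
By (8), $E'$ has bounded first and second derivatives. It vanishes on the open sets $\{R<1\}$ and $\{\|V_1\|<R/10\}$. In particular, $\|\nabla F\|+\|\nabla^2F\|\le C_2$. Neither $C_1$ nor $C_2$ depends on $A$, and we set $A=1000(C_1+C_2+1)$.

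The first bound in (4) follows. On the diagonal, $E$, $E'$ and $Q$ vanish together with their gradients. So there $\Phi=P_1=h(x)$ and $\nabla_1\Phi=\nabla_1P_1=\frac13(\nabla h(x),0)$.

**Step 5: the second bound in (4).** There are three cases.

*Case 1: $R\ge1$ and $\|V_1\|\ge R/10$.* Here $\tau\ge3/200$ and $N\le R$. By (6),
$$\|\nabla_1(Q/N)\|=\|DS\,JV_1\|\ge\frac{3}{200N}\cdot\frac R{10}\ge\frac3{2000}.$$
Thus $\|\nabla_1\Phi\|\ge3A/2000-C_2\ge1$, while $\|\nabla_1^2\Phi\|\le C$.

*Case 2: $R>2$ and $\|V_1\|<R/10$.* Locally $E=E'=0$. As a function of $Z_1$, $\Phi$ is therefore a constant plus $\langle W,S\rangle$, where $W=\frac13(\nabla h(y_1),0)+AJV_1$ does not depend on $Z_1$. Apply (7).

*Case 3: all other points.* Here $R\le2$ and $E'$ vanishes locally. Up to second order, $\Phi$ agrees with $P_1+AQ+E$. The function $P_1+AQ$ has zero Hessian in $Z_1$, and its gradient in $z_1$ is $-Av_1$. By (10),
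$$\|\nabla_1\Phi\|\ge(A-C_1)\|v_1\|\ge\|v_1\|,\qquad\|\nabla_1^2\Phi\|\le C_1\|v_1\| .$$
This proves (4).

**Step 6: conclusion.** Let $\Psi=e^\Phi>0$. It has the required values and gradients on the diagonal. By (4),
$$\|\nabla_i^2\Psi\|\le\Psi\big(\|\nabla_i^2\Phi\|+\|\nabla_i\Phi\|^2\big)\le C_3\|\nabla_i\Psi\|$$
for some $C_3\ge1$. For $\Gamma$ supported on layer $i$, Grönwall's inequality gives
$$\|\nabla_i\Psi(X+\Gamma)-\nabla_i\Psi(X)\|\le\big(e^{C_3\|\Gamma\|}-1\big)\|\nabla_i\Psi(X)\| .$$
So Assumption 4.2 holds with $L^0=0$ and $L^1=C_\star:=2C_3$.

For general $g$, apply the construction to mollifications of $g$, which satisfy the same hypotheses. By (4) and the Arzelà–Ascoli theorem, a subsequence of the resulting functions $\Phi$ converges locally uniformly, together with its gradients. All conclusions pass to the limit. ∎

### A.2 How Strongly Layers Can Interact

The next lemma is a partial converse to Theorem 4.3. Where the gradient is small, every function in $\mathcal F$ behaves as if its Hessian were Lipschitz, up to logarithms. We use the dual pair of norms $\|U\|_1=\sum_i\|U_i\|$ and $\|G\|_\infty=\max_i\|G_i\|_\star$.

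**Lemma A.1.** Let $f(X)\le1$, and let $\mathcal B(s)$ be the $\|\cdot\|_1$-ball of radius $s$ around $X$.

(a) For $Y,Y'\in\mathcal B(5)$,
$$\|\nabla f(Y)-\nabla f(Y')\|_\infty\le C\ell\,(\|Y-Y'\|_1+\delta^2).$$

(b) If $\delta\le r\le1$ and $Y+U,\ Y-U,\ \bar Y\in\mathcal B(r)$, then
$$\|\nabla f(Y+U)+\nabla f(Y-U)-2\nabla f(Y)\|_\infty\le C\ell r\big(\delta+\|\nabla f(\bar Y)\|_\infty+\ell r\big).$$

*Proof.* Call $v$ a *direction* if it is supported on one layer and has norm one. Put $a(Y)=\delta+\|\nabla f(Y)\|_\infty$ and $D_Uf(Y)=f(Y+U)-f(Y)$. For a direction $v$ and $0<s\le1$, Assumption 4.2 gives
$$|D_{sv}f(Y)-s\langle\nabla f(Y),v\rangle|\le\tfrac12a(Y)s^2,\qquad |D_{sv}^2f(Y)|\le a(Y+sv)s^2. \tag{11}$$
Take $s=1$ and the direction of steepest descent. Since $f\ge0$, we get $\|\nabla f\|_\infty\le2f+1$. By Grönwall's inequality, $f$ and $a$ are at most $C$ on $\mathcal B(8)$. This ball contains all points used below.

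For directions $v_1,\dots,v_q$ with $q\in\{2,3\}$, let
$$H_q(s;Y)=s^{-q}D_{sv_1}\cdots D_{sv_q}f(Y).$$
Since $D_{2sv}=2D_{sv}+D_{sv}^2$, every term in the expansion of $H_q(2s;Y)-H_q(s;Y)$ contains a factor $D_{sv_j}^2$. So, for $s\le\frac12$,
$$|H_q(2s;Y)-H_q(s;Y)|\le Cs^{2-q}\sup_{\|Y'-Y\|_1\le2qs}a(Y'). \tag{12}$$
The first bound in (11) also gives
$$|\langle D_{sv_1}\nabla f(Y),v_2\rangle-sH_2(s;Y)|\le s\max\{a(Y),a(Y+sv_1)\}. \tag{13}$$
Finally, let $\lambda(s)=\log(e/s)$. If $s_1+\dots+s_b=s\le1$, then concavity of $s\lambda(s)$ and $b\le\kappa$ give
$$\sum_js_j\lambda(s_j)\le s\lambda(s/b)\le4\ell(s+\delta^2). \tag{14}$$

(a) Since the gradient is bounded on $\mathcal B(5)$, we may assume $\|Y-Y'\|_1\le1$. For $s\in(\frac12,1]$ we have $|H_2(s;\cdot)|\le C$ on $\mathcal B(6)$. Iterating (12) gives $|H_2(s;\cdot)|\le C\lambda(s)$ there for all $s\le1$. By (13), $\|D_{sv}\nabla f\|_\infty\le Cs\lambda(s)$ on $\mathcal B(6)$. Now move from $Y$ to $Y'$ one layer at a time and apply (14).

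(b) Put $\alpha=a(\bar Y)+\ell r$. By (a), $a\le C(\alpha+\ell s)$ on $\mathcal B(2r+6s)$ for $s\le\frac12$. In particular, $a\le C\alpha$ on $\mathcal B(4r)$.

Let $r'\in(r/2,r]$ and $Z\in\mathcal B(2r)$. Sum (12) with $q=3$ over the $O(\ell)$ scales $s=2^kr'\le\frac12$. This gives
$$|H_3(r';Z)|\le C+C\sum_s\frac{\alpha+\ell s}{s}\le C\Big(\frac\alpha r+\ell^2\Big)\le\frac{C\ell\alpha}r .$$
By (11), the derivative of $H_2(r';\cdot)$ at $Z$ along $v_3$ differs from $H_3(r';Z)$ by at most $C\alpha/r$. Hence $H_2(r';\cdot)$ is $(C\ell\alpha/r)$-Lipschitz for $\|\cdot\|_1$ on $\mathcal B(2r)$, and it varies by at most $C\ell\alpha$ on that ball.

Any $s\le r$ reaches some $r'\in(r/2,r]$ after $O(\lambda(s))$ doublings. By (12), each doubling changes $H_2$ by at most $C\alpha$. Together with (13), this shows that for all $Z,Z'\in\mathcal B(2r)$ and every direction $v$,
$$\|D_{sv}\nabla f(Z)-D_{sv}\nabla f(Z')\|_\infty\le C\alpha s\,(\ell+\lambda(s)).$$
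The vector to be bounded is $D_U\nabla f(Y)-D_U\nabla f(Y-U)$, where $\|U\|_1\le r$. Split both differences into single-layer increments, whose base points lie in $\mathcal B(2r)$. Compare them layer by layer and use (14). The total is at most $C\ell r\alpha$. ∎

## B Convergence Results

### B.1 Proof of Theorems 4.1 and 4.5(1)

In normalized units, $t=\frac15$. Suppose layer $i$ is drawn at step $k$, and write $e=M-\nabla_if(X^k)$. Then
$$\langle\nabla_if(X^k),\mathrm{LMO}(M)\rangle\le-\|\nabla_if(X^k)\|_\star+2\|e\|_\star .$$
By Assumption 4.2,
$$f(X^{k+1})\le f(X^k)-t\big(1-\tfrac t2\big)\|\nabla_if(X^k)\|_\star+2t\|e\|_\star+\tfrac12t^2\delta .$$
With exact gradients, $e=0$. In the stochastic Euclidean case, $\mathbb E\|e\|_2\le\delta\sqrt{\nu/B}\le\delta/20$. Take expectations and sum over $k$. The output $\hat X$ satisfies
$$0.9\,\mathbb E\,\mathcal G(\hat X)\le\frac5K+\frac\delta{10}+\frac\delta{10}\le0.3\,\delta .$$
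Markov's inequality completes the proof. ∎

### B.2 Proof of Theorems 4.2(2) and 4.5(3)

Let $\phi(x)=f(x/\sqrt b)$. In this proof, $\|\cdot\|$ is the Euclidean norm on $\mathcal V^b$. For $X=x/\sqrt b$,
$$\|X\|_1\le\|x\|,\qquad\mathcal G(X)\le\|\nabla\phi(x)\|\le\|\nabla f(X)\|_\infty\le\sqrt\kappa\,\|\nabla\phi(x)\| . \tag{15}$$
The middle comparison also holds for linear combinations of gradients. One oracle call estimates $\nabla\phi$ with variance at most $\nu\delta^2$.

Let $\Lambda=C\ell$ be the factor in Lemma A.1(a). Put $\vartheta=1/100$ and $r=c_1\sqrt\delta/\ell^2$, with $c_1$ a small numerical constant. Let $n$ be the power of two satisfying
$$\frac{\Lambda r}{\vartheta\delta}\le n^2<\frac{4\Lambda r}{\vartheta\delta},\qquad\text{and let}\qquad B=\max\Big\{1,\Big\lceil\frac{\nu}{\vartheta^2n}\Big\rceil\Big\}.$$
For large $\kappa$ we have $\delta\le r\le1$ and $1\le n\le C\kappa^{1/4}$. Let $\Pi$ be the projection onto the ball of radius $r/n$ around the origin.

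> **Algorithm 2.** Start from $x_0=0$ and run $K=\lceil10/(r\delta)\rceil$ epochs. In each epoch:
> 1. Set $z_0=0$. For $k=1,\dots,n$:
>    - Let $h_k$ be a batch-$B$ estimate of $\nabla\phi(x_{k-1}+z_{k-1}/2)$, and set $d_k=\Pi(z_{k-1}-h_k/\Lambda)$.
>    - Let $g_k$ be a batch-$B$ estimate of $\nabla\phi(y_k)$, where $y_k=x_{k-1}+d_k/2$.
>    - Set $z_k=\Pi(z_{k-1}-g_k/\Lambda)$ and $x_k=x_{k-1}+d_k$.
> 2. Record $\bar y=\frac1n\sum_ky_k$. Start the next epoch from whichever of $x_0,x_n$ has the smaller value.
>
> Output a uniformly random recorded point.

All queries and the output are linear combinations of earlier gradient estimates, so the method is lockstep. Every epoch starts with $\phi(x_0)\le1$ and stays within distance $r$ of $x_0$. We analyze one epoch, conditionally on $x_0$.

**Averages of gradients.** Let $\mathcal E$ be the supremum of $\|\nabla\phi(y+u)+\nabla\phi(y-u)-2\nabla\phi(y)\|$ over all $y\pm u$ within distance $r$ of $x_0$. By Lemma A.1(b) and (15), for small $c_1$,
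$$(1+\log_2n)\,\mathcal E\le C\ell^2r\big(\delta+\sqrt\kappa\,\|\nabla\phi(\bar y)\|+\ell r\big)\le\vartheta\big(\delta+\|\nabla\phi(\bar y)\|\big)=:\omega .$$
Pair the points $y_k$ and replace each pair by its midpoint. This changes the average gradient by at most $\mathcal E$, and after $\log_2n$ rounds only $\bar y$ remains. So $\bar g:=\frac1n\sum_k\nabla\phi(y_k)$ satisfies
$$\|\bar g\|\ge\|\nabla\phi(\bar y)\|-\omega . \tag{16}$$
Similarly, pairing opposite points of the segment $[x_{k-1},x_k]$ gives
$$\phi(x_k)-\phi(x_{k-1})\le\langle\nabla\phi(y_k),d_k\rangle+\omega r/n . \tag{17}$$

**Regret.** Let $\|u\|\le r/n$. The optimality conditions for the two projections, and Young's inequality, give
$$\begin{aligned}
\tfrac2\Lambda\langle g_k,z_k-u\rangle&\le\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|z_k-z_{k-1}\|^2,\\
\tfrac2\Lambda\langle h_k,d_k-z_k\rangle&\le\|z_k-z_{k-1}\|^2-\|d_k-z_k\|^2-\|d_k-z_{k-1}\|^2,\\
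\tfrac2\Lambda\langle g_k-h_k,d_k-z_k\rangle&\le\Lambda^{-2}\|g_k-h_k\|^2+\|d_k-z_k\|^2 .
\end{aligned}$$
Adding these and summing over $k$,
$$\sum_k\langle g_k,d_k-u\rangle\le\frac{\Lambda r^2}{2n^2}+\frac1{2\Lambda}\sum_k\big(\|g_k-h_k\|^2-\Lambda^2\|d_k-z_{k-1}\|^2\big).$$
Each batch estimate has variance at most $\varsigma^2:=\vartheta^2\delta^2n$. By Lemma A.1(a),
$$\mathbb E\|g_k-h_k\|^2\le\Lambda^2\,\mathbb E\|d_k-z_{k-1}\|^2+4\Lambda^2\delta^4+8\varsigma^2 .$$
Hence, even for random $u$, and for large $\kappa$,
$$\mathbb E\sum_k\langle g_k,d_k-u\rangle\le\frac{\Lambda r^2}{2n^2}+2n\Lambda\delta^4+\frac{4n\varsigma^2}\Lambda\le17\vartheta r\delta .$$
Take $u=-(r/n)\,\bar g/\|\bar g\|$, or $u=0$ if $\bar g=0$. The errors $e_k=g_k-\nabla\phi(y_k)$ are martingale differences. They satisfy $\mathbb E\langle e_k,d_k\rangle=0$ and $\mathbb E\|\sum_ke_k\|\le\sqrt n\,\varsigma=\vartheta\delta n$. Therefore
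$$\mathbb E\sum_k\langle\nabla\phi(y_k),d_k\rangle\le18\vartheta r\delta-r\,\mathbb E\|\bar g\| .$$

**Conclusion.** Combining this with (16) and (17),
$$\mathbb E\,\phi(x_n)-\phi(x_0)\le20\vartheta r\delta-(1-2\vartheta)\,r\,\mathbb E\|\nabla\phi(\bar y)\| .$$
The next epoch starts at a value at most $\phi(x_n)$. Summing over epochs, the output $\hat y$ satisfies
$$0.98\,\mathbb E\|\nabla\phi(\hat y)\|\le\frac1{rK}+0.2\,\delta\le0.3\,\delta .$$
By (15) and Markov's inequality, the method succeeds with probability at least $2/3$. It makes at most
$$K(2nB+2)\le C\kappa^{3/2}\ell^2(\kappa^{1/4}+\nu)$$
calls. The case $\nu=0$ is Theorem 4.2(2). ∎

### B.3 Proof of Theorem 4.4(2)

In normalized units, $t_i=r/b$ with $r=c\,\delta/\ell$. Suppose $f(X^k)\le1$ and $\mathcal G(X^k)>\delta$. By Lemma A.1(a),
$$f(X^{k+1})\le f(X^k)-r\,\mathcal G(X^k)+C\ell r(r+\delta^2)\le f(X^k)-r\delta/2 .$$
Since $f\ge0$, this can continue for at most $2/(r\delta)=O(\kappa^2\ell)$ steps. ∎

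## C Lower Bounds

### C.1 Proof of Theorems 4.2(1) and 4.5(2)

Put $\gamma=1/(2C_\star)$ and $\epsilon'=20\delta/\gamma$. Let $\mathcal H_d$ be the class of functions $g:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and Hessian and with $g(0)-\inf g\le1$.

**Lemma C.1.** Let $\dim\mathcal V$ be sufficiently large in terms of $d$. Suppose that a lockstep method solves $\mathcal F$ in $N$ calls. Then some algorithm, on every $g\in\mathcal H_d$, finds $x$ with $\|\nabla g(x)\|_2\le\epsilon'$ in $N+1$ calls with probability at least $2/3$. In the setting of Theorem 4.5, it tolerates unbiased gradient noise of variance $\nu\delta^2$.

*Proof.* After one call, we may add a constant to $g$ so that $g(0)=1$, and then $g\ge0$. Take $\Psi$ from Theorem 4.3 and $\mathcal T:\mathcal V\to\mathbb R^{2d}$ from Fact D.3. Choose disjoint sets $I_1,I_2,I_3$ of $m=\lfloor b/3\rfloor\ge b/5$ layers each, and call these layers active. Define
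$$f(X)=\tfrac12\Psi(Z_1,Z_2,Z_3),\qquad Z_a=\gamma\,\mathcal T\sum_{i\in I_a}X_i .$$
Then $f>0$ and $f(0)=1$. For $i\in I_a$ we have $\nabla_if=\frac\gamma2\mathcal T^*\nabla_a\Psi$, and the other layers have zero gradient. If $\Gamma$ is supported on a layer $i\in I_a$ and $\|\Gamma_i\|\le1$, then
$$\|\nabla_if(X+\Gamma)-\nabla_if(X)\|_\star\le\tfrac\gamma2\,C_\star\gamma\,\|\nabla_a\Psi\|_2\|\Gamma_i\|\le\|\nabla_if(X)\|_\star\|\Gamma_i\| .$$
So $f\in\mathcal F$, with $L^0=0$.

In the stochastic case, let $x$ be the $x$-component of $Z_1$ and let $e(x;\xi)$ be the noise of the oracle for $g$. Add $\frac\gamma6\mathcal T^*(e(x;\xi),0)$ to the gradient of every active layer. This oracle satisfies Assumption 4.3.

Suppose that all active layers of a query are equal. Then $Z_1=Z_2=Z_3=(x,z)$ and $f(X)=\frac12(1+g(x))$. Every active layer receives the same vector $\frac\gamma6\mathcal T^*(\nabla g(x)+e,0)$, with $e=0$ for exact gradients. By Definition 2.1 and induction, the active layers are equal in every query and in the output. Each call to $f$ can therefore be simulated by one call to $g$. At the output,
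$$\mathcal G(X)\ge\frac{3m}b\cdot\frac\gamma{12}\|\nabla g(x)\|_2\ge\frac\gamma{20}\|\nabla g(x)\|_2 ,$$
so $\mathcal G(X)\le\delta$ implies $\|\nabla g(x)\|_2\le\epsilon'$. ∎

Lemma C.1 and Fact D.1 give $N\ge c\,\kappa^{7/4}$, which is Theorem 4.2(1). The same bound holds under Assumption 4.3, which allows exact gradients.

For the noise term, take $\hat F$ from Fact D.2 and set
$$g(x)=4\epsilon'\lambda\,\hat F(x/\lambda),\qquad T=\Big\lfloor\frac1{48\epsilon'\lambda}\Big\rfloor,\qquad\frac1p=1+\frac{\nu\delta^2}{(92\epsilon')^2}. \tag{18}$$
Then $g$ has initial gap at most $1$ and noise variance at most $\nu\delta^2$. Its gradient and Hessian have Lipschitz constants $4\epsilon'\ell_0/\lambda$ and $4\epsilon'\ell_0/\lambda^2$. With probability at least $\frac12$, the first $(T-2)/(2p)$ queries of any algorithm all have $\|\nabla g\|_2\ge2\epsilon'$. We count the output as one more query.

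Choose $\lambda=2\sqrt{\ell_0\epsilon'}\le1$. Then $g\in\mathcal H_d$, $T\ge c\,\kappa^{3/2}$ and $1/p\ge c(1+\nu)$. Lemma C.1 yields $N\ge c\,\kappa^{3/2}(1+\nu)$. The larger of the two bounds proves Theorem 4.5(2). ∎

### C.2 Proof of Theorem 4.5(4)

Use (18) with $\epsilon'=\delta$ and $\lambda=4\ell_0$. Then $\nabla g$ is $\delta$-Lipschitz and $T\ge c\,\kappa$. Let $f(X)=g(\mathcal T\sum_iX_i)$, where $\mathcal T$ projects onto the first $d$ coordinates, and give every layer the same gradient estimate. Assumption 4.2 holds with constants $(\delta,1)$, and $\mathcal G=\|\nabla g\|_2$. Every call to $f$ is simulated by one call to $g$. So any method needs $c\,T/p\ge c\,\kappa(1+\nu)$ calls. ∎

### C.3 Proof of Theorem 4.4(1)

Fix $W\in\mathcal V$ with $\|W\|_\star=1$ and let $x_i=\langle W,X_i\rangle$. We use functions of $x_1,\dots,x_b$ only. For these, $\|\nabla_if\|_\star=|\partial f/\partial x_i|$. When this derivative is nonzero, a step changes $x_i$ by $-t_i\,\mathrm{sign}(\partial f/\partial x_i)$. Let $\tau=\sum_it_i$.

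**Large radii cycle.** Split the layers into two sets $I_1,I_2$ of size at least $b/3$. For $a=1,2$, put
$$\tau_a=\sum_{i\in I_a}t_i,\qquad s_a=\frac{\tau_a}2+\sum_{i\in I_a}x_i,\qquad \psi_a(s)=\arctan\frac{s-\tau_a/2}2+\arctan\frac{s+\tau_a/2}2,$$
and let
$$f=\frac{\pi^2+\psi_1(s_1)\psi_2(s_2)}{2\pi^2}\in[0,1].$$
Each $\psi_a$ is odd and increasing, with $|\psi_a''|\le\frac12\psi_a'$. Since $e^{s/2}-1\le s$ on $[0,1]$, Assumption 4.2 holds with constants $(0,1)$.

The run starts at $(s_1,s_2)=(\tau_1/2,\tau_2/2)$, where all partial derivatives are positive. It moves to $(-\tau_1/2,-\tau_2/2)$, where all are negative, and then returns. At both points $\psi_a'\ge\frac12$ and $|\psi_a|=\arctan(\tau_a/2)$. Hence, at every iterate,
$$\mathcal G\ge\frac{\arctan(\tau_1/2)+\arctan(\tau_2/2)}{12\pi^2}\ge\frac{\arctan(\tau/2)}{12\pi^2}.$$
If $\tau>C_4\delta$, with $C_4$ a large numerical constant, then no iterate has $\mathcal G\le\delta$.

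**Small radii are slow.** If $\tau\le C_4\delta$, take $f=\exp(-3\delta\sum_ix_i)$, which also lies in $\mathcal F$ with $L^0=0$. Here $\mathcal G(X^k)=3\delta e^{-3\delta\tau k}$. This exceeds $\delta$ for all $k\le1/(3\delta\tau)$, and $1/(3\delta\tau)\ge\kappa^2/(3C_4)$. ∎

## D Useful Facts

**Fact D.1** (H. Zhang et al., 2026, Theorem 3.1; for deterministic algorithms, Zhou, 2026). For every sufficiently small $\epsilon>0$ there is a dimension $d$ with the following property. Any randomized algorithm that uses exact values and gradients, and on every $g\in\mathcal H_d$ outputs $x$ with $\|\nabla g(x)\|_2\le\epsilon$ with probability at least $2/3$, needs at least $c\,\epsilon^{-7/4}$ calls.

**Fact D.2** (Arjevani et al., 2023, Section 4; the Hessian bound for the same function is in Carmon et al., 2020, Lemma 6). There is a numerical constant $\ell_0\ge1$ with the following property. For every integer $T\ge4$ and every $p\in(0,1]$, there are a dimension $d$ and a random function $\hat F:\mathbb R^d\to\mathbb R$ such that:

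- $\hat F(0)-\inf\hat F\le12T$, and $\nabla\hat F$ and $\nabla^2\hat F$ are $\ell_0$-Lipschitz;
- $\nabla\hat F$ has an unbiased estimator of variance at most $23^2(1-p)/p$;
- for every randomized algorithm that observes exact values and this estimator, with probability at least $\frac12$, its first $(T-2)/(2p)$ queries all satisfy $\|\nabla\hat F\|_2\ge\frac12$.

**Fact D.3** (Dvoretzky, 1961, applied to the dual norm). If $\dim\mathcal V$ is sufficiently large in terms of $d$, then for every norm on $\mathcal V$ there is a linear map $\mathcal T:\mathcal V\to\mathbb R^{2d}$ with
$$\tfrac12\|w\|_2\le\|\mathcal T^*w\|_\star\le\|w\|_2\qquad\text{for all }w .$$
In particular, $\|\mathcal TZ\|_2\le\|Z\|$. For the Euclidean norm, a coordinate projection works. For the spectral norm, one may take $2d$ entries of a single row or column.
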